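# Beyond Besov maxisets: integrated quadratic functionals of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate $\int f^2$ in the white noise model when $f$ is a bounded convex function of $d$ variables. The minimax root mean squared error is shown to be of order
$$\epsilon+\epsilon^{r_d},\qquad r_d=\frac{2(7d+24)}{(d+4)(d+6)}.$$
Hence the parametric rate is attainable if and only if $d\le7$. The same threshold holds for every smooth nonlinear integrated functional. The optimal procedure is quadratic on a space of piecewise affine functions chosen from the data. For $d\ge7$, it cannot be matched by any procedure whose maxiset is described by the sizes of coefficients, whatever the orthonormal basis. For $d\ge8$, its error is polynomially larger than the squared radius of goodness-of-fit testing.

**Key words and phrases:** Besov spaces, convex functions, integrated functional, maxiset theory, minimax theory, shape constraints.

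## 1. Introduction.

We study the estimation of $\theta(f)=\int f^2$ from the observation
$$dY(x)=f(x)\,dx+\epsilon\,dW(x),\qquad x\in\Omega=(0,1)^d,\tag{1.1}$$
where $W$ is a standard white noise and $0<\epsilon\le1/2$.

The minimax theory of this problem is well developed for classes defined by the sizes of coefficients in a basis. Under smoothness conditions quadratic procedures are optimal, and the parametric rate requires $d/4$ derivatives (Bickel and Ritov (1988), Donoho and Nussbaum (1990), Birgé and Massart (1995)). Sparse classes call for thresholding (Cai and Low (2005), Collier, Comminges and Tsybakov (2017)). In these cases the optimal error is a parametric term plus the squared radius of testing (see Lepski and Spokoiny (1999)).

Rivoirard and Tribouley (2008) asked whether the choice of Besov spaces in this theory is arbitrary. They fixed a rate and computed the maxiset of a procedure, that is, the set of all functions at which it attains this rate. For quadratic, local thresholding and global thresholding procedures they found Besov and weak Besov spaces. This justifies such spaces for these three procedures, but it leaves open whether other procedures have useful maxisets of a different nature.

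Convex functions are a natural test case, since their definition involves no basis. To our knowledge the minimax rate for $\theta$ on this class has not been determined, and the general methods leave a gap. A linear correction of an optimal estimate of $f$ has error $\epsilon+\epsilon^{8/(d+4)}$; see Balakrishnan, Kennedy and Wasserman (2023) for the role of this method. Projection on a fixed subspace, as in Ibragimov, Nemirovski and Khasminskii (1986), gives $\epsilon+\epsilon^{12/(d+6)}$ (Section 6). Smooth perturbations give the lower bound $\epsilon+\epsilon^{16/(d+8)}$. We address three questions.

- At which rates does some maxiset contain the convex functions?
- Can these rates be reached by a procedure with a maxiset of Besov type, perhaps in a better basis?
- Is the optimal error still governed by the testing problem?

None of the three exponents above is the right one. Theorem 1 gives the exact rate, without logarithmic factors, and Theorem 2 extends the critical dimension 7 to the functionals $\int\varphi(f)$. Theorems 3 and 4 answer the last two questions in the negative. In dimension 7, for instance, $\theta$ can be estimated efficiently on the convex functions, while every class that contains them and is defined by the sizes of coefficients has a nonparametric rate.

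The exponent comes from kinks. The data resolve a convex function into $h^{-d}$ cells, where $h=\epsilon^{2/(d+4)}$, on each of which it is within $h^2$ of an affine function. Inside a cell, kinks cannot be located. Using $M^d$ parameters per cell misses an energy $h^4M^{-3}$ and costs a standard deviation $\epsilon^2(M/h)^{d/2}$. Balancing these terms gives $\epsilon^{r_d}$.

Several tools are borrowed. Our cells are projections of Macbeath regions; see Bárány and Larman (1988) and Arya, da Fonseca and Mount (2017) for such coverings. We count them with the logarithmic Laplace transform, in the manner of Klartag (2006). The treatment of the boundary follows Guntuboyina and Sen (2013). Second-order corrections of a pilot estimate are classical (Robins, Li, Tchetgen and van der Vaart (2008)), and local widths appear in Wei and Wainwright (2020). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny (1999)) and the parabolic scaling of curvelets (Candès and Donoho (2004)).

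Sections 2 and 3 introduce the setting and the function spaces. Section 4 describes the procedures. The results are stated in Section 5 and compared with the Besov theory in Section 6. Sections 7 and 8 contain the proofs.

## 2. Model and problem.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb L_2(\Omega)$, and abbreviate (1.1) as $Y=f+\epsilon W$. The volume of a set $A$ is $|A|$, and $B$ is the Euclidean unit ball. Positive constants $c,C$ depend only on $d$, and on $\varphi$ when it is present.

**Definition 1.** *The maxiset of a procedure $\hat\theta$ for the rate $\rho_\epsilon$ is the family of balls*
$$MS(\hat\theta,\rho_\epsilon)(R)=\Big\{f:\ \sup_\epsilon\rho_\epsilon^{-1}\,\mathbb E(\hat\theta-\theta(f))^2\le R^2\Big\}.$$

This is the definition of Rivoirard and Tribouley (2008). An inclusion between two spaces means that each ball of the first lies in a ball of the second.

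We use sample splitting. Draw independent white noises $W^0,\dots,W^3$, with average $\bar W$, and set $Y^i=Y+2\epsilon(W^i-\bar W)$. Then $Y^i=f+\xi^i$, where the $\xi^i$ are independent white noises of level $2\epsilon$, and
$$\mathbb E[\langle u,\xi^i\rangle\mid Y]=\epsilon\langle u,W\rangle,\qquad u\in\mathbb L_2(\Omega).\tag{2.1}$$

## 3. Function spaces.

### 3.1. Definitions.

**Definition 2.** *The space $\mathcal C$ has as its ball $\mathcal C(R)$ the set of convex functions from $\Omega$ to $[-R,R]$.*

**Definition 3.** *A set $\mathcal F\subset\mathbb L_2(\Omega)$ is* **solid** *in an orthonormal basis $(e_j)$ if it contains $u$ whenever $|\langle u,e_j\rangle|\le|\langle f,e_j\rangle|$ for all $j$ and some $f\in\mathcal F$. A maxiset is solid if, in some orthonormal basis, each of its balls lies in a solid subset of another of its balls.*

Guntuboyina and Sen (2013) proved that, for $0<t\le1$, the set $\mathcal C(1)$ has a $t$-net in $\mathbb L_2$, which we take inside $\mathcal C(1)$ and denote $\mathcal N_t$, with
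$$\log\#\mathcal N_t\le Ct^{-d/2}.\tag{3.1}$$

### 3.2. Global and local approximation.

Linear approximation of the whole class corresponds to smoothness $3/2$.

**Property 1.** *For $M\ge1$ there is a subspace $V_M$ of dimension at most $CM^d$ such that $\operatorname{dist}(f,V_M)^2\le CR^2M^{-3}$ for all $f\in\mathcal C(R)$.*

Our procedure rests on a local version. An approximation of $f$, in $\mathbb L_2$ only, determines a subspace that approximates $f$ much better.

**Property 2.** *For $g\in\mathcal C(1)$, $0<t\le1$ and $M\ge1$, there is a subspace $V(g,t,M)$ of dimension at most $Ct^{-d/2}M^d$ such that, for all $f\in\mathcal C(R)$ and $a\ge0$,*
$$\operatorname{dist}\big(f,V(g,t,M)\big)^2\le CM^{-3}\big(\|f-ag\|^2+a^2t^2\big)+CR^2t^{7/2}.\tag{3.2}$$

Both properties are proved in Section 7. The subspaces consist of piecewise affine functions. In Property 2 the pieces may be very elongated, and they follow the geometry of $g$.

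## 4. Procedures of estimation.

Set
$$h=\epsilon^{2/(d+4)},\qquad t=h^2,\qquad M=h^{-d/(d+6)}.$$
With $r_d$ as in the abstract, these choices give
$$\epsilon^2t^{-d/2}=t^2,\qquad t^2M^{-3}=\epsilon^2\big(t^{-d/2}M^d\big)^{1/2}=\epsilon^{r_d},\qquad t^{7/2}\le\epsilon^{r_d}.\tag{4.1}$$

### 4.1. The choice of the subspace.

Let $\kappa\ge1$ be a large constant. Among integers $a\ge1$ and functions $g\in\mathcal N_t$, let $(\hat a,\hat g)$ minimize
$$\|ag\|^2-2\langle ag,Y^1\rangle+\kappa a^2t^2.$$
Let $P$ be the orthogonal projection on $\hat V=V(\hat g,t,M)$.

### 4.2. The procedure for quadratic functionals.

For a bounded function $w$, put
$$T_w=\langle wPY^2,Y^3\rangle+\langle wPY^3,Y^2\rangle-\langle wPY^2,PY^3\rangle.$$
Our estimator is $\hat\theta=\mathbb E[T_1\mid Y]$, the average of $T_1$ over the auxiliary noises. It does not depend on $R$.

### 4.3. The procedure for integrated functionals.

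Let $\theta_\varphi(f)=\int\varphi(f)$, where $\varphi\in C^3(\mathbb R)$. We use a multiscale pilot, in the spirit of Dümbgen (2003). Put
$$\|u\|_*=\sup_D|D|^{-1/2}|\langle u,1_D\rangle|,$$
where $D$ ranges over the ellipsoids in $\Omega$ of volume at least $\epsilon^2$. Let $g_0$ minimize $\|Y^0-g\|_*$ over $\mathcal N_\epsilon$. Write the second-order Taylor polynomial of $\varphi$ at $g_0(x)$ as $y\mapsto w_0(x)+w_1(x)y+w_2(x)y^2$, and set
$$\hat\theta_\varphi=\mathbb E\Big[\int w_0+\tfrac12\langle w_1,Y^2+Y^3\rangle+T_{w_2}\ \Big|\ Y\Big].$$

## 5. Main results.

### 5.1. The optimal rate.

**Theorem 1.** *Let $d\ge1$. For all $R\ge1$ and $f\in\mathcal C(R)$,*
$$\mathbb E\big(\hat\theta-\theta(f)-2\epsilon\langle f,W\rangle\big)^2\le CR^4\epsilon^{2r_d}.\tag{5.1}$$
*Conversely, every estimator $\tilde\theta$ satisfies*
$$\sup_{f\in\mathcal C(1)}\mathbb E(\tilde\theta-\theta(f))^2\ge c\,(\epsilon^2+\epsilon^{2r_d}).\tag{5.2}$$
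*Thus $\mathcal C$ is included in a maxiset for the rate $\epsilon^{2r}$ if and only if $r\le\min(1,r_d)$.*

We have $r_d>1$ for $d\le7$ and $r_d<1$ for $d\ge8$; for example $r_7=146/143$ and $r_8=20/21$. For $d\le7$, the expansion (5.1) shows that $\hat\theta$ is asymptotically normal with the efficient variance $4\epsilon^2\|f\|^2$.

**Theorem 2.** *Let $\varphi\in C^3(\mathbb R)$ be non-affine on $[-1,1]$. The lower bound (5.2) holds for $\theta_\varphi$ in every dimension. If $d\le11$, then*
$$\sup_{f\in\mathcal C(1)}\mathbb E\big(\hat\theta_\varphi-\theta_\varphi(f)-\epsilon\langle\varphi'(f),W\rangle\big)^2\le C\epsilon^{2r_d}.$$
*In particular, $\theta_\varphi$ can be estimated on $\mathcal C(1)$ at the parametric rate if and only if $d\le7$.*

**Remark 1.** The functions used for the lower bounds are uniformly Lipschitz, so a Lipschitz constraint does not improve the rate. For general $\varphi$ and $d\ge12$ we do not prove a matching upper bound. We make no claim about computational cost.

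### 5.2. Solid maxisets.

**Theorem 3.** *Let $d\ge2$, and let $\mathcal F\supset\mathcal C(1)$ be solid in some orthonormal basis. Every estimator $\tilde\theta$ satisfies*
$$\sup_{f\in\mathcal F}\mathbb E(\tilde\theta-\theta(f))^2\ge c\,\epsilon^{2\bar r_d},\qquad \bar r_d=\frac{8(5d+2)}{3d^2+21d+8}.$$
*Consequently no solid maxiset for a rate $\epsilon^{2r}$ with $r>\bar r_d$ contains $\mathcal C$.*

Direct computation gives $\bar r_d<14/(d+7)<r_d$ for $d\ge2$. Hence $\bar r_d<\min(1,r_d)$ for all $d\ge7$.

### 5.3. Testing.

**Theorem 4.** *For each $f_0\in\mathcal C(1)$ there is a test of $f=f_0$ against*
$$f\in\mathcal C(1),\qquad\|f-f_0\|^2\ge C\epsilon^{16/(d+8)},$$
*whose two error probabilities are at most $1/10$.*

Here $16/(d+8)>r_d$ for every $d$. So for $d\ge8$ the minimax error is polynomially larger than the parametric term plus the squared testing radius at the least favourable null.

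## 6. Connections with the Besov theory.

The results of Rivoirard and Tribouley (2008) are proved in sequence space. They apply to any orthonormal basis of $\mathbb L_2(\Omega)$ numbered in dyadic blocks. Their maxisets are solid. This is clear for Besov spaces. For weak Besov spaces, their Propositions 2 and 4 allow each truncated energy to be replaced by the minimum of the energy and the threshold, and this minimum increases with the sizes of the coefficients.

Choose a basis adapted to the increasing spaces $V_1+V_2+V_4+\dots+V_{2^j}$ of Property 1. The energy of $f\in\mathcal C(R)$ beyond the first $N$ coefficients is then at most $CR^2N^{-3/d}$. The quadratic procedure on these coefficients has error $O(\epsilon+\epsilon^2\sqrt N+N^{-3/d})$, which is $O(\epsilon+\epsilon^{12/(d+6)})$ for the best $N$. Together with Theorems 1 and 3, this gives the following.

**Result 1.** *A solid maxiset for the minimax rate contains $\mathcal C$ if and only if $d\le6$. For $d\ge7$, the quadratic, soft local and soft global procedures of Rivoirard and Tribouley (2008) all lose a power of $\epsilon$ on $\mathcal C(1)$, in every basis.*

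The following table compares the second-order errors $\epsilon^r$.

| | Exponent $r$ | Largest $d$ with $r\ge1$ |
|---|---|---|
| Linear correction of a pilot | $8/(d+4)$ | 4 |
| Quadratic procedure | $12/(d+6)$ | 6 |
| Limit for solid maxisets | $\bar r_d$ | 6 |
| Optimal procedure | $r_d$ | 7 |
| Squared testing radius | $16/(d+8)$ | 8 |

## 7. Proofs for the results on function spaces.

For a centrally symmetric convex body $E$, we denote by $\lambda E$ its dilation about its centre. Partition $(0,1)$ by the points $2^{-j}$ and $1-2^{-j}$, $j\ge1$, and call *boxes* the products of $d$ of the resulting intervals. For each box $A$, the interior of $3A$ lies in $\Omega$. The sets $2A$ have bounded overlap, and
$$\sum_A|A|^\beta<\infty\quad\text{for every }\beta>0.\tag{7.1}$$

### 7.1. Convex functions on one cell.

**Lemma 1.** *Let $E$ be a centrally symmetric convex body and let $M\ge1$.*

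*(i) If $u$ is convex on $2E$, then $\sup_E|u|\le C\sup_D|D|^{-1}|\int_Du|$, where $D$ ranges over the ellipsoids in $2E$ of volume at least $c|E|$.*

*(ii) There is a subspace $V\subset\mathbb L_2(E)$ of dimension at most $CM^d$, containing the affine functions, such that every convex $u$ on $2E$ satisfies*
$$\operatorname{dist}_{\mathbb L_2(E)}(u,V)^2\le CM^{-3}\int_{2E}u^2.$$

*Proof.* Both statements are affinely invariant, so by John's theorem we may assume $B\subset E\subset\sqrt d\,B$. Let $\tau$ be the largest absolute value of the average of $u$ over a ball $x+B/8$ with $x\in\frac{15}8E$. By Jensen's inequality, the concave function $\tau-u$ is nonnegative on $\frac{15}8E$.

If $x\in\frac74E$, concavity gives $\tau-u\ge(\tau-u(x))/2$ on $x+B/16$. Averaging over $x+B/8$ yields $\tau-u(x)\le2^{d+2}\tau$. So $|u|\le C\tau$ on $\frac74E$, which proves (i).

It follows that $u$ is $C\tau$-Lipschitz on $\frac32E$. Its Hessian is a positive matrix measure, dominated by its Laplacian. Integrating the Laplacian against a cutoff function gives $|D^2u|(\frac54E)\le C\tau$.

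Take a grid of cubes of side $\delta=(4\sqrt dM)^{-1}$. At most $CM^d$ of them meet $E$, and these lie in $\frac54E$. On such an open cube $I$, let $\ell_I$ be the affine function with the same mean and mean gradient as $u$. The Lipschitz bound and two applications of Poincaré's inequality give
$$\sup_I|u-\ell_I|\le C\tau\delta,\qquad\int_I|u-\ell_I|\le C\delta^2|D^2u|(I).$$
Hence $\sum_I\int_I(u-\ell_I)^2\le C\delta^3\tau^2$. Since $\tau^2\le C\int_{2E}u^2$, the piecewise affine functions on the grid satisfy (ii). $\square$

### 7.2. A covering adapted to a convex function.

**Lemma 2.** *Let $A$ be a box, $g\in\mathcal C(1)$ and $0<t\le1$. Then $A$ is covered by at most $Ct^{-d/2}$ centrally symmetric convex bodies $E_i$ with the following properties. The sets $2E_i$ lie in $2A$ and have overlap at most $C$. On $2E_i$ we have $|g-\ell_i|\le2t$ for some affine function $\ell_i$.*

*Proof.* Assume $A=[-1,1]^d$ after an affine change of variables. Then $g$ is 2-Lipschitz on $2A$. Extend it from $2A$ to a 2-Lipschitz convex function on $\mathbb R^d$. Put $G(x)=g(x)+|x|^2/2$ and
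$$K_x=\{u:\ G(x+u)+G(x-u)-2G(x)\le t\}.$$
This is a symmetric convex body contained in $\sqrt t\,B$. On $x+K_x$, the difference between $G$ and a supporting affine function at $x$ lies in $[0,t]$. In particular $g$ is within $2t$ of an affine function there.

*Step 1: neighbouring bodies are comparable.* If $y-x$ and $u$ belong to $K_x/2$, the last observation gives $G(y+u)+G(y-u)-2G(y)\le2t$. By convexity $u/2\in K_y$, so $K_x/4\subset K_y$. If $y-x\in K_x/8$, then $x-y\in K_y/2$ and the roles can be exchanged. Therefore
$$y-x\in K_x/8\quad\Longrightarrow\quad K_x/4\subset K_y\subset4K_x.\tag{7.2}$$

*Step 2: an integral bound.* We claim that
$$\int_{2A}\frac{dx}{|K_x|}\le Ct^{-d/2}.\tag{7.3}$$
For $p\in\mathbb R^d$, consider the density proportional to $\exp((p\cdot z-G(z))/t)$. Let $x(p)$ be its mean and $\Sigma(p)$ its covariance. The map $p\mapsto x(p)$ has the positive definite derivative $\Sigma(p)/t$, so it is injective. Integration by parts shows that $p-x(p)$ is the mean of $\nabla g$, whence $|p-x(p)|\le2$. Thus the map is a diffeomorphism of $\mathbb R^d$, and the preimage $Q$ of $2A$ has volume at most $C$.

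A log-concave density $\pi$ with mean zero and identity covariance satisfies $\pi(v)\ge2^{-9d|v|}\pi(0)$ for $|v|\le1/9$ (Lovász and Vempala (2007), Theorem 5.14). This implies $K_{x(p)}\supset(18d)^{-1}\Sigma(p)^{1/2}B$, and so $\det\Sigma(p)\le C|K_{x(p)}|^2$. A change of variables now gives (7.3):
$$\int_{2A}\frac{dx}{|K_x|}=t^{-d}\int_Q\frac{\det\Sigma(p)}{|K_{x(p)}|}\,dp\le Ct^{-d}\int_Q|K_{x(p)}|\,dp\le Ct^{-d/2}.$$

*Step 3: packing.* Let $\eta=1/272$. Consider points $x_i\in A$ such that the sets $x_i+\eta K_{x_i}$ are disjoint. By (7.2), each of these sets contributes at least $(\eta/4)^d$ to (7.3). So there are at most $Ct^{-d/2}$ points. Take a maximal family and put $E_i=x_i+K_{x_i}/16$.

For $x\in A$, the set $x+\eta K_x$ meets some $x_i+\eta K_{x_i}$. Applying (7.2) twice gives $K_x\subset16K_{x_i}$, hence $x\in x_i+17\eta K_{x_i}=E_i$.

Finally, if $z\in2E_i$, then (7.2) shows that $x_i+\eta K_{x_i}$ lies in $z+K_z$ and has volume at least $(\eta/4)^d|K_z|$. This can happen for at most $(4/\eta)^d$ indices. $\square$

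### 7.3. Proof of Property 1.

Put $M_A=M|A|^{1/4}$. If $M_A\ge1$, apply Lemma 1(ii) with $E=A$ and parameter $M_A$. Otherwise approximate $f$ by zero on $A$. In both cases the squared error on $A$ is at most $CR^2|A|M_A^{-3}=CR^2M^{-3}|A|^{1/4}$. The total dimension is at most $CM^d\sum_A|A|^{d/4}$. We conclude by (7.1). $\square$

### 7.4. Proof of Property 2.

On each box with $|A|\ge t^4$, apply Lemma 2 with parameter $t_A=t|A|^{-1/4}$. Partition $A$ into measurable sets $F_i\subset E_i$. Restrict to $F_i$ the space given by Lemma 1(ii) for $E_i$, and let $V(g,t,M)$ be the direct sum of all these spaces. Its dimension is at most
$$CM^d\sum_At_A^{-d/2}\le Ct^{-d/2}M^d.$$

Apply Lemma 1(ii) to the convex function $f-a\ell_i$. The squared error on $F_i$ is at most
$$CM^{-3}\int_{2E_i}\big((f-ag)^2+a^2t_A^2\big).$$
The sets $2E_i$ have bounded overlap, within each box and across boxes, and $\sum_A|A|t_A^2\le Ct^2$. Summing gives the first term of (3.2). The remaining boxes have total volume at most $t^{7/2}\sum_A|A|^{1/8}$, which gives the second term. $\square$

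## 8. Proofs for the results on the procedures.

### 8.1. Upper bound in Theorem 1.

*The subspace.* Put $\Lambda(a,g)=\|f-ag\|^2+\kappa a^2t^2$. For $a_*=\lceil R\rceil$ there is $g_*\in\mathcal N_t$ with $\Lambda_*=\Lambda(a_*,g_*)\le CR^2t^2$.

Let $(a,g)$ satisfy $\Lambda=\Lambda(a,g)\ge2\Lambda_*$. It can be selected only if $\langle ag-a_*g_*,\xi^1\rangle\ge\Lambda/4$. Since $\|ag-a_*g_*\|^2\le4\Lambda$, this has probability at most $\exp(-\Lambda/(512\epsilon^2))$. For $x\ge2\Lambda_*$, a union bound gives
$$\mathbb P\big(\Lambda(\hat a,\hat g)\ge x\big)\le e^{-x/(1024\epsilon^2)}\,\#\mathcal N_t\sum_{a\ge1}e^{-\kappa a^2t^2/(1024\epsilon^2)}\le e^{-x/(1024\epsilon^2)},$$
by (3.1) and (4.1), if $\kappa$ is large. Thus $\mathbb E\Lambda(\hat a,\hat g)^2\le CR^4t^4$. With $b=f-Pf$, Property 2 and (4.1) yield
$$\mathbb E\|b\|^4\le CR^4\epsilon^{2r_d},\qquad\epsilon^4(1+\dim\hat V)\le C\epsilon^{2r_d}.\tag{8.1}$$

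*The estimator.* Write $e^i=PY^i-f=P\xi^i-b$. Expanding gives
$$T_w-\int wf^2-\langle wf,\xi^2+\xi^3\rangle=\langle we^2,\xi^3\rangle+\langle we^3,\xi^2\rangle-\langle we^2,e^3\rangle.$$
Given $Y^1$, the right side is the sum of $-\langle wb,b\rangle$, of terms linear in one noise, and of terms bilinear in the two noises. Up to a factor $C\|w\|_\infty^2$, their second moments are at most $\|b\|^4$, $\epsilon^2\|b\|^2$ and $\epsilon^4\dim\hat V$ respectively. By (8.1),
$$\mathbb E\Big(T_w-\int wf^2-\langle wf,\xi^2+\xi^3\rangle\Big)^2\le C\|w\|_\infty^2R^4\epsilon^{2r_d}.\tag{8.2}$$
Take $w=1$ and condition on $Y$. Jensen's inequality and (2.1) give (5.1). $\square$

### 8.2. Upper bound in Theorem 2.

By construction $\|f-g_0\|_*\le\tau$, where $\tau=2\|\xi^0\|_*+\epsilon$. Ellipsoids form a Vapnik–Chervonenkis class, so the normalized indicators defining $\|\cdot\|_*$ have covering numbers at most $(C/(\epsilon u))^C$ at radius $u\le1$. Dudley's bound and Gaussian concentration give $\mathbb E\tau^4\le C\epsilon^4\log^2(1/\epsilon)$.

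Fix $0<s\le1$ and apply Lemma 2 to $f$ on a box $A$, with parameter $s$. Suppose $|E_i|\ge C\tau^2/s^2$. The ellipsoids of Lemma 1(i) then have volume at least $\tau^2/s^2\ge\epsilon^2$, so the averages of $g_0-\ell_i$ over them are at most $3s$ in absolute value. Since $g_0-\ell_i$ is convex, we get $|f-g_0|\le C_1s$ on $E_i$, for a constant $C_1\ge2$.

The other cells of $A$ have total volume at most $C\tau^2s^{-2-d/2}$. By (7.1), for any fixed $0<\beta<1$,
$$\big|\{|f-g_0|>C_1s\}\big|\le\sum_A\min\big(|A|,C\tau^2s^{-2-d/2}\big)\le C\big(\tau^2s^{-2-d/2}\big)^\beta.$$
Since $d\le11$, we can choose $r_d/2<\beta<\min(1,6/(d+4))$. Integrating against $s^2ds$ gives $\int|f-g_0|^3\le C\tau^{2\beta}$, and therefore
$$\mathbb E\Big(\int|f-g_0|^3\Big)^2\le C\epsilon^{2r_d}.\tag{8.3}$$

Now condition on $Y^0$ and apply (8.2) with $w=w_2$. Up to a remainder of order $\epsilon^{r_d}$ in mean square, the statistic averaged in Section 4.3 equals
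$$\int(w_0+w_1f+w_2f^2)+\tfrac12\langle w_1+2w_2f,\xi^2+\xi^3\rangle.$$
The integral is within $C\int|f-g_0|^3$ of $\theta_\varphi(f)$. Replacing $w_1+2w_2f$ by $\varphi'(f)$ adds an error of conditional variance at most
$$C\epsilon^2\int|f-g_0|^4\le C\epsilon^4+C\Big(\int|f-g_0|^3\Big)^2.$$
We conclude with (8.3) and (2.1). $\square$

### 8.3. Lower bounds in Theorems 1 and 2.

It suffices to treat $\theta_\varphi$ and small $\epsilon$. Two constant functions at distance $\epsilon$, near a point where $\varphi'\ne0$, give the bound $c\epsilon^2$. So assume $d\ge8$.

We use the following fact here and in Section 8.4. If $S$ is the sine of the angle between a uniform direction and a fixed line, then $\mathbb P(S\le u)\le Cu^{d-1}$. Hence
$$\mathbb E(1+\lambda S)^{-d}\le C\lambda^{1-d},\qquad\lambda>0.\tag{8.4}$$

*Step 1: random kinks.* Changing the sign of $\varphi$ if necessary, choose $f_0(x)=y_0+\eta|x|^2$, with $\eta>0$, whose values lie in a compact subinterval of $(-1,1)$ on which $\varphi''>0$. For $s\ge0$ put
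$$k_s(y)=-\sum_{m\in\mathbb Z\setminus\{0\}}m^{-2}e^{-sm^2}e^{imy}.$$
Positivity of the periodic heat kernel gives $k_s''\ge-1$, and $k_s$, $k_s'$ are bounded uniformly in $s$. Let $\chi\ge0$ be a nonzero smooth function with compact support in $\Omega$, and set
$$\psi(x)=\chi(x)\,k_s(\omega\cdot x+z).$$
Here $\omega$ is uniform on the sphere, $z$ is uniform on $[0,2\pi]$, and $\omega,z,s$ are independent. After multiplying $\chi$ by a small constant, we have $D^2\psi\ge-2\eta I$.

Let $q=d+4$, and let $M\ge1$ be chosen below. Under $\nu_0$ (respectively $\nu_1$), the variable $M^2s$ is binomial with parameters $(q,1/2)$, conditioned to be even (respectively odd). Then
$$\Delta(\lambda):=\int e^{-s\lambda}\,d(\nu_0-\nu_1)(s)=2^{1-q}\big(1-e^{-\lambda/M^2}\big)^q,\qquad0\le\Delta(\lambda)\le\min(1,\lambda/M^2)^q.$$

Take $h=1/\lceil\epsilon^{-2/(d+4)}\rceil$. The two priors are the laws of
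$$f(x)=f_0(x)+h^2\sum_{j\in\{0,\dots,1/h-1\}^d}\psi_j(x/h-j),$$
where the $\psi_j$ are independent copies of $\psi$, with $s\sim\nu_0$ or $s\sim\nu_1$. For small $\epsilon$, both are supported by $\mathcal C(1)$. The data amount to $h^{-d}$ independent observations of the $\psi_j$ at noise level $\epsilon h^{-2-d/2}\ge1$. To bound the distance between the two mixtures, we may lower this level to 1.

*Step 2: the distance in one cell.* Let $L_0,L_1$ be the mixture likelihood ratios in one cell with respect to pure noise, and let $\mathbb E_W$ denote expectation under pure noise. We claim that
$$\mathbb E_W(L_0-L_1)^2\le CM^{-d-6}.\tag{8.5}$$
With primes denoting a second copy, the left side equals $\sum_{n\ge1}I_n/n!$, where
$$I_n=\iint\mathbb E\big[\langle\psi,\psi'\rangle^n\mid s,s'\big]\,d(\nu_0-\nu_1)(s)\,d(\nu_0-\nu_1)(s').$$
If $\Gamma(\zeta)=\int\chi^2(x)e^{i\zeta\cdot x}dx$, then
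$$\langle\psi,\psi'\rangle=\sum_{m,m'\ne0}(mm')^{-2}e^{-sm^2-s'm'^2}e^{i(mz-m'z')}\,\Gamma(m\omega-m'\omega').$$
Let $S$ be the sine of the angle between $\omega$ and $\omega'$. The length of $m\omega-m'\omega'$ is at least $|m|S$, and at least $\big||m|-|m'|\big|$. Since $|\Gamma(\zeta)|\le C(1+|\zeta|)^{-d-2}$,
$$\sum_{m'\ne0}m'^{-2}|\Gamma(m\omega-m'\omega')|\le Cm^{-2}(1+|m|S)^{-d}.\tag{8.6}$$

Expand the $n$th power. Averaging over $z$ keeps only the terms with $m_1+\dots+m_n=0$; in particular $I_1=0$. Integration in $s$ produces the factor $\Delta(\sum_lm_l^2)$, and integration in $s'$ a factor at most 1. By (8.6) and (8.4),
$$|I_n|\le C^n\sum_{m_1+\dots+m_n=0}\Delta\Big(\sum_lm_l^2\Big)\big(\max_l|m_l|\big)^{1-d}\prod_lm_l^{-4}.$$
If the largest modulus is $\mu$, another index has modulus at least $\mu/n$, and its value is determined by the other indices. There are at most $n^2$ choices for these two positions. Summing freely over the remaining $n-2$ indices gives
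$$|I_n|\le C^nn^{q+6}\sum_{\mu\ge1}\mu^{-d-7}\min(1,\mu/M)^{2q}\le C^nn^{q+6}M^{-d-6},$$
since $2q>d+6$. This proves (8.5).

As $\psi$ is bounded and has mean zero, Jensen's inequality gives $L_0\ge c$. So the chi-square divergence between the two mixtures in one cell is at most $CM^{-d-6}$. Take $M=Kh^{-d/(d+6)}$ with $K$ a large constant. The total variation distance between the two laws of $Y$ is then at most $1/4$.

*Step 3: separation of the functional.* For each $x$, the variable $\psi(x)$ has the law of $\chi(x)k_s(z)$. Under both priors $k_s(z)$ has mean zero, and its second moments differ by
$$\sum_{m\ne0}m^{-4}\Delta(2m^2)\ge cM^{-3}.$$
Write $\varphi(f_0+v)=\varphi(f_0)+\varphi'(f_0)v+\varphi''(f_0)v^2/2+\Psi(v)$, where $|\Psi'(v)|\le Cv^2$ for $|v|\le1$. For $s\le q/M^2$ we have $\|k_s-k_0\|_\infty\le C/M$. The two prior means of $\theta_\varphi(f)$ therefore differ by at least
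$$ch^4M^{-3}-Ch^6M^{-1}\ge c'\epsilon^{r_d},$$
because $hM\to0$.

Under each prior, $\theta_\varphi(f)$ is a sum of $h^{-d}$ independent terms, each within $Ch^{d+2}$ of a constant. Its standard deviation is at most $C\epsilon=o(\epsilon^{r_d})$. An estimator with maximal risk $c\epsilon^{2r_d}$, for a small enough $c$, would then distinguish the two mixtures with total error below $1/2$. This contradicts Step 2. $\square$

### 8.4. Proof of Theorem 3.

We build two random convex functions whose difference cannot be detected, and then move this difference into $\mathcal F$. Again we may take $\epsilon$ small.

*Step 1: bumps along a kink.* Write $x=(x_1,x')$. Let $\rho=\partial_1^d\rho_0$, where $\rho_0\ne0$ is smooth with compact support in $(-1/2,1/2)^d$. For $M\ge1$, put
$$\gamma_i(x)=M^{-1}\rho(Mx_1,\sqrt Mx'-i),\qquad i\in\mathbb Z^{d-1},\ |i|_\infty\le\sqrt M.$$
These $m\asymp M^{(d-1)/2}$ bumps have disjoint supports, and $\sum_i\|\gamma_i\|^2\asymp M^{-3}$.

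Let $\chi\ge0$ be smooth, compactly supported, and equal to 1 on $[-2,2]^d$. With independent random signs $\sigma_i$, set
$$u(x)=\chi(x)\sqrt{x_1^2+M^{-2}},\qquad v=c_0\sum_i\sigma_i\gamma_i.$$
We have $D^2u\ge-CI$ everywhere. On the support of $v$ we have $y^\top D^2u\,y\ge My_1^2/2$, while $|y^\top D^2\gamma_i\,y|\le C(My_1^2+|y'|^2)$. For small $c_0$ it follows that $D^2(u+v)\ge-CI$.

Apply to $u$ and $v$ a common uniform rotation, followed by a translation uniform on $B$. Each moved bump $\tilde\gamma_i$ satisfies
$$\mathbb E\langle\tilde\gamma_i,\phi\rangle^2\le CM^{-d}\|\gamma_i\|^2\|\phi\|^2,\qquad\phi\in\mathbb L_2(\mathbb R^d).\tag{8.7}$$
To see this, bound the average over translations by $C$ times the integral over $\mathbb R^d$, and use Plancherel's identity. It remains to bound the spherical averages of
$$|\hat\gamma_i(\zeta)|^2/\|\gamma_i\|^2=CM^{-(d+1)/2}\,|\hat\rho(\zeta_1/M,\zeta'/\sqrt M)|^2.$$
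Now $|\hat\rho(\zeta)|^2\le C\min(1,|\zeta_1|)^{d-1}(1+|\zeta'|)^{-d}$. By (8.4), on the sphere of radius $\lambda$ the last factor in the display has average at most $C(\lambda/M)^{d-1}(\lambda/\sqrt M)^{1-d}=CM^{-(d-1)/2}$. This proves (8.7).

*Step 2: an undetectable difference.* Let $J=\lceil M^d/m\rceil$ and $H=cJ^{-1/d}$. Take $J$ independent copies of the moved pair $(u,v)$. Dilate them by $H$, multiply them by $cH^2$, and place them in disjoint subcubes of $\Omega$. Let $f_1$ be $|x|^2/(2d)$ plus the copies of $u$, and let $f_2$ be $f_1$ plus the copies of $v$. For small $c$, both functions belong to $\mathcal C(1)$, and
$$\|f_2-f_1\|^2\asymp H^4M^{-3}\asymp M^{-(5d+2)/d}.$$

The function $X=(f_2-f_1)/\epsilon$ is a signed sum of $Jm$ orthogonal bumps. Their common squared norm $a$ satisfies
$$a\sqrt m\asymp\epsilon^{-2}M^{-(3d^2+21d+8)/(4d)}.$$
Take $M=K\epsilon^{-8d/(3d^2+21d+8)}$, with $K$ so large that $ma^2\le c_1$ for a small constant $c_1\le1/2$. Then $\|f_2-f_1\|^2\ge c\epsilon^{\bar r_d}$.

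Let $X'$ be an independent copy of $X$. In one subcube, let $A$ be the matrix of inner products between the unsigned bumps of $X$ and those of $X'$. Bessel's inequality gives $\|A\|_{HS}^2\le ma^2\le c_1$. The bound (8.7) is invariant under scaling, so $\mathbb E\|A\|_{HS}^2\le Cm^2a^2M^{-d}\le Cc_1/J$.

Since $\cosh y\le e^{y^2/2}$, replacing the two vectors of signs by standard Gaussian vectors increases the next expectation. Thus
$$\mathbb E\big[e^{\sigma^\top A\sigma'}\mid A\big]\le\det(I-A^\top A)^{-1/2}\le1+2\|A\|_{HS}^2.$$
The subcubes are independent, so for small $c_1$,
$$\mathbb Ee^{\langle X,X'\rangle}\le(1+Cc_1/J)^J\le2.\tag{8.8}$$

*Step 3: solidity.* Work in the basis in which $\mathcal F$ is solid, and write $X_j$ for the coefficients of $X$. The left side of (8.8) is the second moment, under $f=0$, of the likelihood ratio of the prior $\epsilon X$. Changing the signs of coefficients preserves the law of the noise. By convexity, randomizing these signs cannot increase the second moment. That is,
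$$\mathbb E\prod_j\cosh(X_jX_j')\le2.\tag{8.9}$$

Split the coordinates into two groups, according to whether $f_1$ or $f_2$ has the larger coefficient in modulus. The restriction of $(f_2-f_1)/2$ to either group is dominated coordinatewise by $f_1$ or by $f_2$. Let $F$ be the restriction of larger norm, with its signs randomized. Then $F\in\mathcal F$ and
$$\theta(F)\ge\|f_2-f_1\|^2/8\ge c\epsilon^{\bar r_d}.$$
Also $|F_j|\le\epsilon|X_j|$, so by (8.9) the likelihood ratio of this prior has second moment at most 2. Its mixture is therefore within total variation distance $1/2$ of the law of $Y$ at $0\in\mathcal F$. Le Cam's inequality completes the proof. $\square$

### 8.5. Proof of Theorem 4.

Take $t=\epsilon^{8/(d+8)}$, and let $M$ be a large constant. Let $P$ be the projection on the span of $f_0$ and $V(f_0,t,M)$. Its rank $N$ satisfies $\epsilon^4N\le C\epsilon^4t^{-d/2}=Ct^4$. For $f\in\mathcal C(1)$, Property 2 with $a=1$ gives
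$$\mu:=\|P(f-f_0)\|^2=\|f-f_0\|^2-\|f-Pf\|^2\ge\tfrac12\|f-f_0\|^2-Ct^2.$$
The statistic $\|P(Y-f_0)\|^2-\epsilon^2N$ has mean $\mu$ and variance $2\epsilon^4N+4\epsilon^2\mu\le Ct^4+4t^2\mu$. Reject when it exceeds a large multiple of $t^2$. Chebyshev's inequality bounds both error probabilities as required. $\square$

## References

Arya, S., da Fonseca, G.D. and Mount, D.M. (2017). On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.* **58**, 849–870.

Balakrishnan, S., Kennedy, E.H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bárány, I. and Larman, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35**, 274–291.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* **50**, 381–393.

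Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23**, 11–29.

Cai, T.T. and Low, M.G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* **33**, 2930–2956.

Candès, E.J. and Donoho, D.L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. *Comm. Pure Appl. Math.* **57**, 219–266.

Collier, O., Comminges, L. and Tsybakov, A.B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45**, 923–958.

Donoho, D.L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6**, 290–323.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9**, 423–449.

Guntuboyina, A. and Sen, B. (2013). Covering numbers for convex functions. *IEEE Trans. Inform. Theory* **59**, 1957–1965.

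Ibragimov, I.A., Nemirovski, A.S. and Khasminskii, R.Z. (1986). Some problems on nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.* **31**, 391–406.

Klartag, B. (2006). On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.* **16**, 1274–1290.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Lepski, O. and Spokoiny, V. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli* **5**, 333–358.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**, 307–358.

Rivoirard, V. and Tribouley, K. (2008). The maxiset point of view for estimating integrated quadratic functionals. *Statist. Sinica* **18**, 255–279.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335–421.

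Wei, Y. and Wainwright, M.J. (2020). The local geometry of testing in ellipses: tight control via localized Kolmogorov widths. *IEEE Trans. Inform. Theory* **66**, 5110–5129.
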